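\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\noi}{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\title{Two-sided concavification and the game of outperforming a benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\parskip6pt

\begin{abstract}
\noi We study a zero sum game between an investor and a market that steers her benchmark, in a linear Gaussian factor model. The payoff is any bounded nondecreasing function of terminal relative performance. The players observe each other, each has a fair side lottery, and their volatilities are capped at $M$ and $N$. We prove that as $M,N\to\infty$ with $M/N\to\kappa$, the value converges to that of an open-loop game with a new payoff whose relative risk aversion lies in $[0,2]$. The new payoff does not depend on the market coefficients, but it can depend on $\kappa$. For the probability of outperformance it is a shifted Laplace distribution function, and the shift increases strictly from $-\log 2$ to $\log 2$ with $\kappa$. Removing the caps therefore leaves a whole interval of values. When the benchmark earns no risk premium and the factors are stable, the limiting probability of underperformance has exponential decay rate $\sup_{0<\theta<2}\frac{\theta}{2}\bar J(\theta)$ in the horizon, where $\bar J(\theta)$ is the long-run value of the risk-sensitive game.
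\end{abstract}
\noi{\bf Key Words}: Benchmarked asset management, zero sum stochastic differential game, concavification, risk-sensitive control.

\section{Introduction}

This article concerns an investor whose benchmark is steered by an opponent. If $V$ is her wealth and $L$ the benchmark, risk-sensitive benchmarked asset management ranks strategies by
\[
-\frac{2}{\theta}\log E\big[(V_T/L_T)^{-\theta/2}\big].
\]
This corresponds to a utility of $V_T/L_T$ with relative risk aversion $1+\theta/2$. Many rewards, such as a bonus for finishing ahead or a capped performance fee, are not concave at all. We therefore consider
\[
E\big[\phi(\log (V_T/L_T))\big]
\]
for an arbitrary bounded nondecreasing $\phi$. The main example is the probability of outperforming the benchmark.

Risk-sensitive asset management with Gaussian factors was developed by Bielecki and Pliska \cite{BP} and Kuroda and Nagai \cite{KN}. Davis and Lleo \cite{DL} added an exogenous benchmark; see Lleo and Runggaldier \cite{LR} for a recent treatment. For a single player, Hata, Nagai and Sheu \cite{HNS} and Puhalskii \cite{Pu} related the criterion to long-run shortfall probabilities. Deshpande and Jacka \cite{DJ} let a hostile market choose the volatility of the benchmark. Their game needs $0<\theta<2$, and they leave the long-run problem open. The same barrier appears in Browne's two-investor games \cite{Br}, whose verification theorem asks for a concave value function with relative risk aversion below $2$. Bell and Cover \cite{BC80,BC88} allow any increasing payoff, as does Garivaltis \cite{Ga} in continuous time. Their players, however, trade in the same market, randomize their capital once, and do not react to each other.

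For one player, a nonconcave payoff is handled by concavification: given access to fair gambles, she replaces it by its concave envelope (see Carpenter \cite{Ca}). In a zero sum game the two players want opposite envelopes, and each can answer the other's gamble with a new one. What takes the place of the concave envelope? We give each player a fair side lottery, cap the volatilities at $M$ and $N$, and prove the following in the linear Gaussian model.

\begin{itemize}
\item As $M,N\to\infty$ with $M/N\to\kappa\in[0,\infty]$, the value converges to the value of an open-loop game with payoff $F_\kappa\phi$ (Theorem 5.1). The operator $F_\kappa$ does not depend on the market coefficients. It turns every bounded nondecreasing payoff into one with relative risk aversion in $[0,2]$. So the bound on risk aversion that is assumed in \cite{DJ,Br} is produced by the game itself.
\item For the probability of outperformance, $F_\kappa\phi$ is a Laplace distribution function with a shift that is strictly increasing in $\kappa$ (Theorem 5.3). Any advantage in the ratio of the caps is worth a positive fraction of capital, even when both caps tend to infinity. With identical markets and equal capital, the limiting values fill $[1/4,3/4]$.
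\item For the benchmark of \cite{DJ}, the limiting value is a minimum divergence over state price deflators (Corollary 4.2). If the factors are stable, the decay rate of the limiting underperformance probability is determined by the risk-sensitive games with $0<\theta<2$ (Theorem 5.5).
\end{itemize}

Several neighbouring results should be mentioned. Iterated concave and convex envelopes are familiar from games of information \cite{AM,KLRT}. Gensbittel and Rainer \cite{GR} show that a game in which two players control martingales with unbounded volatility, and with a running payoff, has a value. With our terminal payoff the limit depends on how the bounds are removed. Control of a bounded volatility in order to finish ahead goes back to McNamara \cite{Mc}, and two-player versions are studied by Ankirchner, Kazi-Tani and Wendt \cite{AKW}. Long-time convergence to the envelope for one player is treated by Carlier and Galichon \cite{CG}. The Laplace distribution function is the value of the static General Lotto game as a function of the log budget ratio \cite{Ha}. To our knowledge, the two-player limit theorem and the dependence on $\kappa$ are new. The key is an estimate of the concavity that one player can enforce, which is uniform in the other player's cap.

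Section 2 states the game ({\bf P1}). Section 3 reduces its last moments to a lottery game ({\bf P2}) and constructs $F_\kappa$. Section 4 gives a verification lemma for the open-loop game ({\bf P3}). Section 5 contains the main theorems, and Section 6 concludes.

\section{Zero sum stochastic differential game with leverage caps}

Let $W$ be an $(n+m)$-dimensional Brownian motion and $W^I,W^{II}$ scalar Brownian motions, all independent. Let $(\mathcal F_t)$ be their augmented filtration and $(\mathcal F^W_t)$ that of $W$. There is a bond with constant rate $r$. The $m$ securities and $n$ factors satisfy
\[
dS^i_t/S^i_t=(a+AX_t)^i\,dt+(\Sigma\,dW_t)^i,\qquad dX_t=(b+BX_t)\,dt+\Lambda\,dW_t,\quad X_0=x,
\]
with constant coefficients and $\Sigma$ of rank $m$. Let $E_1$ be the range of $\Sigma^\top$ and $\Pi$ the orthogonal projection onto $E_1$. The market price of risk is
\[
\lambda(x)=\Sigma^\top(\Sigma\Sigma^\top)^{-1}(a+Ax-r\mathbf 1)=\lambda_0+\lambda_1x\in E_1 .
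\]
We describe an allocation $h$ by its exposure $\eta=\Sigma^\top h\in E_1$. The market chooses an exposure $\gamma$ in a fixed subspace $E_2\subset\R^{n+m}$, and this exposure earns an affine premium $\nu(x)$. With $V_0=L_0=1$,
\begin{align}
dV_t/V_t&=(r+\eta_t^\top\lambda(X_t))\,dt+\eta_t^\top dW_t+\eta^0_t\,dW^I_t,\label{V}\\
dL_t/L_t&=(\alpha+\beta X_t+\gamma_t^\top\nu(X_t))\,dt+\gamma_t^\top dW_t+\gamma^0_t\,dW^{II}_t,\label{L}
\end{align}
where $\alpha\in\R$ and $\beta\in\R^{1\times n}$. The last terms are the \emph{side lotteries}. Two special cases will be used.

\noi\emph{Fair benchmark}: $E_2=\R^{n+m}$ and $\nu=0$. This is the benchmark of \cite{DJ}.\\
\emph{Identical markets}: $E_2=E_1$, $\nu=\lambda$, $\alpha=r$ and $\beta=0$.

Put $s^I=|\eta|^2+(\eta^0)^2$ and $s^{II}=|\gamma|^2+(\gamma^0)^2$. Let $\mathcal H^M$ consist of the $(\mathcal F_t)$-progressive controls $(\eta,\eta^0)$ with $s^I\le M^2$, and $\Gamma^N$ of the controls $(\gamma,\gamma^0)$ with $s^{II}\le N^2$. The log relative performance $Y_t=y+\log(V_t/L_t)$ satisfies
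\begin{align}
dY={}&\big(r-\alpha-\beta X+\eta^\top\lambda(X)-\gamma^\top\nu(X)\big)dt\notag\\
&+\tfrac12(s^{II}-s^I)\,dt+(\eta-\gamma)^\top dW+\eta^0dW^I-\gamma^0dW^{II}.\label{Y}
\end{align}
Let $\cM$ be the set of nondecreasing functions $\R\to[0,1]$, and $\cM_L$ the set of its Lipschitz elements. The range $[0,1]$ is only a normalization. For $\phi\in\cM$ the lower and upper values are
\[
\underline u^{M,N}_\phi=\inf_{\mathfrak b}\ \sup_{(\eta,\eta^0)\in\mathcal H^M}E[\phi(Y_T)],\qquad
\bar u^{M,N}_\phi=\sup_{\mathfrak a}\ \inf_{(\gamma,\gamma^0)\in\Gamma^N}E[\phi(Y_T)].
\]
Here $\mathfrak b:\mathcal H^M\to\Gamma^N$ and $\mathfrak a:\Gamma^N\to\mathcal H^M$ range over nonanticipative strategies \cite[Definition 4.2]{BL}, which supply the other player's control.

\noi{\bf Problem (P1)} Determine all limits of $\underline u^{M,N}_\phi$ and $\bar u^{M,N}_\phi$ as $M,N\to\infty$.

We use the theory of Fleming and Souganidis \cite{FS} in the form proved by Buckdahn and Li \cite[Sections 4--6]{BL}. Suppose that the control sets are compact, the coefficients are continuous and uniformly Lipschitz in the state, and the terminal payoff is Lipschitz. Then the lower and upper value functions are deterministic and continuous, and satisfy the dynamic programming principle at deterministic times. They are viscosity solutions of the lower and upper Hamilton--Jacobi--Bellman--Isaacs (HJBI) equations. For these equations, comparison holds among continuous functions of polynomial growth.

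In our game $d\langle Y\rangle/dt=s^I+s^{II}-2\eta^\top\gamma$. Hence the generator of $(X,Y)$ is affine in $(\eta,s^I)$ and affine in $(\gamma,s^{II})$. These pairs range over the compact convex sets $\{|\eta|^2\le s^I\le M^2\}$ and $\{|\gamma|^2\le s^{II}\le N^2\}$, so the two HJBI equations coincide. For $\phi\in\cM_L$ the game therefore has a value function, denoted by $u^{M,N}_\phi(t,x,y)$.

\noi{\bf Remark 2.1.} The lotteries play the role of the fair randomizations in \cite{BC80,BC88}. They can also be read as mixed controls. Indeed, the pairs $(\eta,s^I)$ above are exactly the means and second moments of the probability laws on the ball of radius $M$ in $E_1$. The same holds for the market if $E_2\neq\{0\}$. So our Hamiltonian is then that of the model without lotteries, taken over mixed actions.

The solution has six steps.\\
\textit{Step 1} Close to the deadline, replace ({\bf P1}) by a game ({\bf P2}) without drifts.\\
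\textit{Step 2} Prove a one-sided estimate for the HJBI equation of ({\bf P2}).\\
\textit{Step 3} Deduce that the value of ({\bf P2}) has a long-time limit $F_\kappa\phi$.\\
\textit{Step 4} Solve an open-loop game ({\bf P3}) for payoffs of this form.\\
\textit{Step 5} Join the two games and solve ({\bf P1}).\\
\textit{Step 6} Apply the result to the probability of outperformance, on finite and long horizons.

\section{Problem Reformulation}

Call $\psi\in\cM$ \emph{$V$-concave} if $v\mapsto\psi(\log v)$ is concave on $(0,\infty)$, and \emph{$L$-convex} if $l\mapsto\psi(-\log l)$ is convex there. In the sense of distributions these conditions are $\psi''-\psi'\le0$ and $\psi''+\psi'\ge0$. Let $\cK$ be the set of $\psi\in\cM$ with both properties. For smooth $\psi$ with $\psi'>0$, they say that the relative risk aversion $1-\psi''/\psi'$ of $\psi\circ\log$ lies in $[0,2]$.

Evaluating tangent lines at $v=0$ or $l=0$ gives, almost everywhere,
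\begin{equation}\label{slope}
\psi'\le\psi\ \text{ if $\psi$ is $V$-concave},\qquad \psi'\le1-\psi\ \text{ if $\psi$ is $L$-convex}.
\end{equation}
In either case $\psi$ is $1$-Lipschitz. The least $V$-concave majorant and the greatest $L$-convex minorant of $\phi\in\cM$ are
\[
\cav\phi(y)=\sup_\xi E[\phi(y+\log\xi)],\qquad \vex\phi(y)=\inf_\xi E[\phi(y-\log\xi)],
\]
where $\xi>0$ takes finitely many values and has mean $1$. An infimum of concave functions is concave, so $\vex$ preserves $V$-concavity. Likewise $\cav$ preserves $L$-convexity. Thus $\vex\cav\phi$ and $\cav\vex\phi$ belong to $\cK$.

We say that an operator $F$ has \emph{property} (O) if, for all real $s$ and $e$,
\[
\phi\le\chi(\cdot+s)+e\quad\Longrightarrow\quad F\phi\le(F\chi)(\cdot+s)+e .
\]
Such an operator commutes with translations, preserves monotonicity and Lipschitz bounds, and is nonexpansive in the supremum norm $\|\cdot\|$. Both envelopes have (O).

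\noi\textit{Step 1}\\
{\bf Problem (P2)} This is the capped game in which the first line of (\ref{Y}) is replaced by zero.

For $M,N\ge0$ and $\phi\in\cM_L$, let $S_t\phi=S^{M,N}_t\phi$ be its value when time $t$ remains. The generator is
$\frac12s^I(u_{yy}-u_y)+\frac12s^{II}(u_{yy}+u_y)-\eta^\top\gamma\,u_{yy}$.
Either player can remove the last term by using only the lottery. So $u=S_t\phi$ is the bounded viscosity solution of
\begin{equation}\label{E}
u_t=\frac{M^2}{2}(u_{yy}-u_y)^+-\frac{N^2}{2}(u_{yy}+u_y)^-,\qquad u(0,\cdot)=\phi,
\end{equation}
where $z^\pm=\max(\pm z,0)$. We record four properties.
\begin{itemize}
\item[(S1)] $S_t$ is a semigroup on $\cM_L$ with property (O). It is nondecreasing in $M$ and nonincreasing in $N$, and $S^{kM,kN}_t=S^{M,N}_{k^2t}$.
\item[(S2)] With $\phi^*(y)=1-\phi(-y)$, we have $(S^{M,N}_t\phi)^*=S^{N,M}_t\phi^*$. Also $(\cav\phi)^*=\vex\phi^*$.
\item[(S3)] $S_t\phi\le\phi$ if $\phi$ is $V$-concave, and $S_t\phi\ge\phi$ if $\phi$ is $L$-convex. So $S_t$ fixes every element of $\cK$.
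\item[(S4)] $\|S^{M,N}_t\phi-S^{\tilde M,\tilde N}_t\phi\|$ is at most
\[
\Lip(\phi)\big\{(|M-\tilde M|+|N-\tilde N|)\sqrt t+(|M^2-\tilde M^2|+|N^2-\tilde N^2|)\,t\big\}.
\]
\end{itemize}
The first two follow from comparison. For (S3), a mollification of a $V$-concave function is a classical stationary supersolution, and the $L$-convex case is symmetric. For (S4), write the controls as $M$ and $N$ times controls in the unit balls, and compare the terminal states in $L^1$.

\noi{\bf Lemma 3.1.} \textit{There is a constant $C$, depending only on the coefficients, such that for $\phi\in\cM_L$ and $0<\varepsilon\le 1\wedge T$,}
\[
|u^{M,N}_\phi(T-\varepsilon,x,y)-S^{M,N}_\varepsilon\phi(y)|\le C(1+|x|)\big(\sqrt\varepsilon+\Lip(\phi)(1+M\wedge N)\varepsilon\big).
\]
{\bf Proof} By time homogeneity we may play on $[0,\varepsilon]$. Suppose $M\le N$. Put $\tilde W=W+\int\nu(X)\,dt$ and $d\tilde P/dP=\cE(-\int\nu(X)^\top dW)_\varepsilon$, where $\cE$ is the stochastic exponential. Since $\nu$ is affine, Bene\v s' criterion \cite[Corollary 3.5.16]{KS} shows that $\tilde P$ is a probability measure. Under it, $(\tilde W,W^I,W^{II})$ is a Brownian motion. This Brownian motion generates $(\mathcal F_t)$, because $X$ solves a linear equation driven by $\tilde W$. So the controls and strategies are the same under both measures.

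Let $\tilde Y$ be the state of ({\bf P2}) driven by $(\tilde W,W^I,W^{II})$. For every pair of controls,
\[
Y_\varepsilon-\tilde Y_\varepsilon=\int_0^\varepsilon\big(r-\alpha-\beta X_t+\eta_t^\top(\lambda-\nu)(X_t)\big)dt ,
\]
so $E|Y_\varepsilon-\tilde Y_\varepsilon|\le C(1+M)(1+|x|)\varepsilon$. The relative entropy of $P$ with respect to $\tilde P$ is $\frac12E\int_0^\varepsilon|\nu(X_t)|^2dt$. Pinsker's inequality then gives $|E\phi(\tilde Y_\varepsilon)-\tilde E\phi(\tilde Y_\varepsilon)|\le C(1+|x|)\sqrt\varepsilon$. Both bounds are uniform in the controls, so they pass to the values. If $N\le M$, change measure with $\lambda$ in place of $\nu$. \qed

\noi\textit{Step 2}\\
{\bf A discrete equation.} Equation (\ref{E}) is degenerate, and is neither convex nor concave in $u_{yy}$. We study it through a discretization that keeps its structure. For $0<\delta\le1$ put
\begin{align*}
\Delta_\pm u(y)&=\delta^{-2}\big\{e^{\pm\delta/2}(u(y+\delta)-u(y))+e^{\mp\delta/2}(u(y-\delta)-u(y))\big\},\\
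H_\delta u&=\tfrac12M^2(\Delta_-u)^+-\tfrac12N^2(\Delta_+u)^- .
\end{align*}
The operators $\Delta_\pm$ generate random walks, and $\Delta_\pm u\to u''\pm u'$ as $\delta\to0$ for smooth $u$. Since $\Delta_-e^y=\Delta_+e^{-y}=0$, Jensen's inequality gives $H_\delta\psi=0$ for $\psi\in\cK$. Moreover
\begin{equation}\label{order}
\Delta_+u-\Delta_-u=2\delta^{-2}\sinh(\delta/2)\,\big(u(\cdot+\delta)-u(\cdot-\delta)\big)\ge0\qquad\text{for }u\in\cM .
\end{equation}
The map $H_\delta$ is Lipschitz on $C_b(\R)$. Hence $\dot u=H_\delta u$, $u(0)=\phi$ has a unique solution $S^\delta_t\phi$. It is the uniform limit, as $\tau\to0$, of iterates of the Euler map $\Theta u=u+\tau H_\delta u$. If $\tau$ is small and $d=u-v$, then
\begin{equation}\label{euler}
(\Theta u-\Theta v)(y)=(1-\mu_+-\mu_-)\,d(y)+\mu_+d(y+\delta)+\mu_-d(y-\delta)
\end{equation}
for some $\mu_\pm\in[0,\frac14]$ depending on $u,v,y$. This holds because $z^+$ and $-z^-$ are nondecreasing and $1$-Lipschitz in $z$. It follows that $\Theta$ and $S^\delta_t$ have (O) and map $\cM_L$ into itself.

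Call $\phi$ \emph{mollified} if it is the convolution of an element of $\cM$ with a smooth compactly supported probability density. Then all its derivatives are bounded and integrable. Mollified functions are uniformly dense in $\cM_L$.

\noi{\bf Lemma 3.2.} \textit{For $\phi\in\cM_L$, $S^\delta_t\phi\to S_t\phi$ pointwise as $\delta\to0$.}

\noi{\bf Proof} We follow Barles and Souganidis \cite{BS}. By (O) we may take $\phi$ mollified. Then $u^\delta=S^\delta_t\phi$ has Lipschitz constant at most $\Lip(\phi)$ in $y$, and at most $\sup_\delta\|H_\delta\phi\|<\infty$ in $t$. Let $u$ be a locally uniform limit along a subsequence. Suppose $f$ is smooth and $u-f$ has a strict local maximum at a point with $t>0$. The maximum points of $u^\delta-f$ over a fixed small neighbourhood converge to that point. At them, $f_t=H_\delta u^\delta\le H_\delta f$. Letting $\delta\to0$ shows that $u$ is a subsolution of (\ref{E}). It is a supersolution in the same way, so $u=S_t\phi$. \qed

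The next estimate rests on the fact that the two players never want to gamble at the same point.

\noi{\bf Proposition 3.3.} \textit{For each $\phi\in\cM_L$ there is a nonincreasing function $\rho$, with $\rho(s)\to0$ as $s\to\infty$, such that for all $M,N,t>0$,}
\[
\|\cav S_t\phi-S_t\phi\|\le\rho(M^2t),\qquad \|S_t\phi-\vex S_t\phi\|\le\rho(N^2t).
\]
{\bf Proof} By (S2) it is enough to show that the first norm tends to $0$ as $M^2t\to\infty$, uniformly in the remaining parameters. By (O) we may take $\phi$ mollified.

Put $g=\Delta_-S^\delta_t\phi$ and $k=(\Delta_+S^\delta_t\phi)^-\ge0$. Then
\[
\dot g=\tfrac12M^2\Delta_-(g^+)-\tfrac12N^2\Delta_-k .
\]
At a point where $g>0$, (\ref{order}) gives $k=0$, and hence $\Delta_-k\ge0$. At a point where $g\le0$ we have $\Delta_-(g^+)\ge0$. So for every $y$ and almost every $t$,
\[
\partial_t(g^+)=1_{\{g>0\}}\dot g\le\tfrac12M^2\Delta_-(g^+).
\]
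Write $\frac12M^2\Delta_-=j(\mathsf P-\mathrm{Id})$, with $j>0$ and $\mathsf P$ a Markov operator. Then
$e^{jt}g^+(t)\le g^+(0)+j\int_0^t\mathsf P\,e^{js}g^+(s)\,ds$, and iteration gives
\[
g(t)\le\exp\big(\tfrac12M^2t\,\Delta_-\big)\,g^+(0).
\]
Now let $\delta\to0$. The function $g^+(0)$ converges uniformly to $(\phi''-\phi')^+$. The displacement of the random walk converges in law to a normal variable with variance $M^2t$. By Lemma 3.2, $u=S_t\phi$ therefore satisfies, in the sense of distributions,
\begin{equation}\label{key}
u''-u'\le\frac{\|(\phi''-\phi')^+\|_{L^1}}{\sqrt{2\pi M^2t}} .
\end{equation}
The right side does not involve $N$.

Suppose that it is at most $\varepsilon\in(0,1]$. Fix $y$ and put $U(v)=u(y+\log v)$. By (\ref{key}), $U(v)+\varepsilon\log v$ is concave. Let $s$ be a supergradient at $v=1$. Comparing the values at $1/2$ and $1$ gives $s\le4$. For every $v>0$,
\[
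U(v)\le U(v+\varepsilon)\le U(1)+s(v-1)+4\varepsilon+\varepsilon\log(1/\varepsilon).
\]
The right side is affine in $v$. Hence $\cav u(y)\le u(y)+\varepsilon(4+\log(1/\varepsilon))$. \qed

\noi\textit{Step 3}\\
For $\phi\in\cM$ let $\phi_\varepsilon(y)=\varepsilon^{-1}\int_{y-\varepsilon}^y\phi$. Then $\phi_\varepsilon\in\cM_L$ and
\begin{equation}\label{sand}
\phi_\varepsilon\le\phi\le\phi_\varepsilon(\cdot+\varepsilon).
\end{equation}

\noi{\bf Proposition 3.4.} \textit{There are operators $F_\kappa:\cM\to\cK$, $\kappa\in[0,\infty]$, with property} (O) \textit{and such that:}
\begin{itemize}
\item[(i)] \textit{For $\phi\in\cM_L$ and $M,N,t>0$, $\ \|S^{M,N}_t\phi-F_{M/N}\phi\|\le2\rho((M\wedge N)^2t)$.}
\item[(ii)] \textit{$F_0=\cav\vex$, $\ F_\infty=\vex\cav$, and $(F_\kappa\phi)^*=F_{1/\kappa}\phi^*$.}
\item[(iii)] \textit{For $\phi\in\cM$, the map $\kappa\mapsto F_\kappa\phi$ is nondecreasing and norm continuous on $[0,\infty]$.}
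\item[(iv)] \textit{If $\phi$ is $V$-concave, then $F_\kappa\phi=\vex\phi$ for every $\kappa$.}
\end{itemize}
{\bf Proof} Define $F_0$ and $F_\infty$ by (ii). Let $\phi\in\cM_L$ and $M,N>0$. The function $\psi=\vex\cav S_t\phi\in\cK$ lies between $\vex S_t\phi$ and $\cav S_t\phi$. So $\|S_t\phi-\psi\|\le\rho((M\wedge N)^2t)$. Since $\psi$ is fixed by the nonexpansive semigroup, $\|S_{t'}\phi-\psi\|$ obeys the same bound for all $t'\ge t$. Hence $S_t\phi$ converges uniformly to an element of the closed set $\cK$, at the rate in (i). By (S1) the limit depends only on $\kappa=M/N$ and is nondecreasing in $\kappa$. We call it $F_\kappa\phi$. This operator has (O) and satisfies $F_\kappa S_t=F_\kappa$. The symmetry in (ii) follows from (S2), and continuity on $(0,\infty)$ from (i) and (S4).

If $\phi$ is $V$-concave, (S3) shows that $F_\kappa\phi$ is an $L$-convex minorant of $\phi$. So $F_\kappa\phi\le\vex\phi$. Also $\vex\phi\in\cK$, so $F_\kappa\phi\ge F_\kappa\vex\phi=\vex\phi$. This is (iv) for $0<\kappa<\infty$.

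Next let $\kappa\to\infty$. We have $F_\kappa\phi\le F_\kappa\cav\phi=\vex\cav\phi$. For the reverse bound put $u=S^{\kappa,1}_{1/\kappa}\phi$. By (S1) and (S4), $u\ge S^{0,1}_{1/\kappa}\phi\ge\phi-o(1)$, uniformly in $y$. Proposition 3.3 then gives $u\ge\cav u-\rho(\kappa)\ge\cav\phi-o(1)$. Hence
\[
F_\kappa\phi=F_\kappa u\ge\vex\cav\phi-o(1).
\]
This proves continuity at $\infty$, and symmetry gives continuity at $0$. In particular (iv) holds at the endpoints.

Finally let $\phi\in\cM$. Elements of $\cK$ are $1$-Lipschitz, so (\ref{sand}) and (O) give $F_\kappa\phi_{\varepsilon'}\le F_\kappa\phi_\varepsilon+\varepsilon$ for all $\varepsilon,\varepsilon'>0$. Thus $F_\kappa\phi:=\lim_{\varepsilon\to0}F_\kappa\phi_\varepsilon$ exists, and $\|F_\kappa\phi-F_\kappa\phi_\varepsilon\|\le\varepsilon$ for every $\kappa$. By (\ref{sand}) this agrees with the earlier definitions where they apply. All the stated properties pass to this uniform limit. \qed

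\section{Verification lemma for the game P3}

\textit{Step 4}\\
We now remove the caps and the lotteries. Let $\cV$ and $\cL$ be the sets of terminal values of (\ref{V}) and (\ref{L}) with $\eta^0=\gamma^0=0$, where $\eta$ and $\gamma$ are $(\mathcal F^W_t)$-progressive and have square integrable paths. Both sets are convex, since a convex combination of solutions is the solution for a weighted average of the controls. Put
\[
R=\exp\int_0^T(\alpha+\beta X_t)\,dt .
\]
Positive local martingales are supermartingales. So $e^{-rT}\cE(-\int\lambda(X)^\top dW)_TV$ and $R^{-1}\cE(-\int\nu(X)^\top dW)_TL$ have mean at most $1$ for $V\in\cV$ and $L\in\cL$. Hence $\cV$ and $\cL$ are bounded in probability.

\noi{\bf Problem (P3)} For $\psi\in\cK$, the investor chooses $V\in\cV$ to maximize, and the market chooses $L\in\cL$ to minimize,
\[
J_\psi(V,L)=E[\psi(y+\log V-\log L)].
\]

\noi{\bf Proposition 4.1.} \textit{For $\psi\in\cK$,}
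\[
G(\psi):=\sup_{V\in\cV}\inf_{L\in\cL}J_\psi(V,L)=\inf_{L\in\cL}\sup_{V\in\cV}J_\psi(V,L),
\]
\textit{and $u^{M,N}_\psi(0,x,y)\to G(\psi)$ as $M\wedge N\to\infty$.}

\noi{\bf Proof} The function $J_\psi$ is concave in $V$ and convex in $L$. In each variable it is $1$-Lipschitz for the separable metric
\[
d(\xi,\tilde\xi)=E[1\wedge|\log\xi-\log\tilde\xi|].
\]
Let $v^*$ be the inf-sup, and let $(L_i)$ be $d$-dense in $\cL$. We apply Fan's minimax theorem \cite{Fa}, which needs compactness on one side only, to $\cV$ and the simplex of convex combinations of $L_1,\dots,L_k$. It gives $V_k\in\cV$ with $J_\psi(V_k,L_i)\ge v^*-1/k$ for $i\le k$.

The set $\cV$ is convex and bounded in probability. By \cite[Lemma A1.1]{DS}, there are $\tilde V_k\in\mathrm{conv}(V_k,V_{k+1},\dots)$ that converge almost surely to a finite limit. By concavity they satisfy the same inequalities as $V_k$. Fix $\varepsilon\in(0,1)$ and put $\hat V_k=(1-\varepsilon)\tilde V_k+\varepsilon e^{rT}\in\cV$. Then $\log\hat V_k$ converges almost surely to a finite limit, so $J_\psi(\hat V_k,\cdot)$ converges uniformly on $\cL$. The limit is at least $v^*+\log(1-\varepsilon)$ at every $L_i$, and hence everywhere on $\cL$. Letting $\varepsilon\to0$ proves the minimax equality.

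Truncating a control approximates its terminal value in $d$. So for $\varepsilon>0$ there is a bounded $\eta$ whose terminal wealth $V$ satisfies $\inf_{L\in\cL}J_\psi(V,L)\ge G(\psi)-\varepsilon$. For large $M$ the investor may use $(\eta,0)$ in the capped game. Let $(L_t)$ be generated by any reply in $\Gamma^N$; it has moments of all orders. Conditioning (\ref{L}) on $W$ shows that $\bar L_t=E[L_t|\mathcal F^W_t]$ solves (\ref{L}) with no lottery and with the control $E[L_t\gamma_t|\mathcal F^W_t]/\bar L_t\in E_2$. So $\bar L_T\in\cL$. Since $V$ is $\mathcal F^W_T$-measurable, the conditional Jensen inequality gives
\[
E[\psi(Y_T)]\ge J_\psi(V,\bar L_T)\ge G(\psi)-\varepsilon .
\]
Thus $\underline u^{M,N}_\psi\ge G(\psi)-\varepsilon$ for large $M$ and every $N$. In the same way, $\bar u^{M,N}_\psi\le G(\psi)+\varepsilon$ for large $N$ and every $M$. The two values are equal because $\psi$ is Lipschitz. \qed

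Let $\cZ$ be the set of state price deflators
\[
Z=e^{-rT}\cE\Big(-\int(\lambda(X)+\zeta)^\top dW\Big)_T,
\]
where $\zeta$ is $(\mathcal F^W_t)$-progressive, takes values in $E_1^\perp$ and has square integrable paths. If $V\in\cV$ has control $\eta$, It\^o's formula gives
\begin{equation}\label{ZV}
ZV=\cE\Big(\int(\eta-\lambda(X)-\zeta)^\top dW\Big)_T .
\end{equation}

\noi{\bf Corollary 4.2.} \textit{Let $\psi\in\cK$. With identical markets, $G(\psi)=\psi(y)$. With a fair benchmark,}
\begin{equation}\label{dual}
G(\psi)=\inf_{Z\in\cZ}E\big[\psi(y-\log(RZ))\big].
\end{equation}
{\bf Proof} With identical markets $\cV=\cL$. The Kelly wealth $V^*$, given by $\eta=\lambda(X)$, is the reciprocal of the deflator with $\zeta=0$. So $E[V/V^*]\le1$ for all $V\in\cV$. As in \cite{BC88}, Jensen's inequality gives $J_\psi(V,V^*)\le\psi(y)\le J_\psi(V^*,L)$.

Now take a fair benchmark. For any $V\in\cV$ and $Z\in\cZ$, (\ref{ZV}) shows that $L=RZV$ belongs to $\cL$. So the sup-inf is at most the right side of (\ref{dual}). Conversely, given $L$ with control $\gamma$, take $\eta=\lambda(X)+\Pi\gamma$ and $\zeta=\Pi\gamma-\gamma$. Then again $L=RZV$. So the inf-sup is at least the right side, and Proposition 4.1 gives equality. \qed

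\section{Solving the zero sum stochastic differential game}

\textit{Step 5}\\
{\bf Theorem 5.1.} \textit{Consider the game of Section 2 with any $\phi\in\cM$. If $M,N\to\infty$ and $M/N\to\kappa\in[0,\infty]$, then}
\[
\lim\underline u^{M,N}_\phi=\lim\bar u^{M,N}_\phi=G(F_\kappa\phi).
\]
\textit{The limit is continuous and nondecreasing in $\kappa$. The set of all limit points in} ({\bf P1}) \textit{is the interval}
\[
[\,G(\cav\vex\phi),\ G(\vex\cav\phi)\,].
\]
{\bf Proof} First let $\phi\in\cM_L$. Put $\psi=F_\kappa\phi$ and $\varepsilon=(M\wedge N)^{-3/2}$. Then $(M\wedge N)^2\varepsilon\to\infty$, so Proposition 3.4 (i) and (iii) give $\|S^{M,N}_\varepsilon\phi-\psi\|\to0$. Also $S^{M,N}_\varepsilon\psi=\psi$. Since $(M\wedge N)\varepsilon\to0$, Lemma 3.1 applied to $\phi$ and to $\psi$ yields
\[
|u^{M,N}_\phi-u^{M,N}_\psi|(T-\varepsilon,x',y')\le o(1)\,(1+|x'|),
\]
uniformly in $(x',y')$. The factor process is not controlled. So the dynamic programming principle on $[0,T-\varepsilon]$ gives
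\[
|u^{M,N}_\phi-u^{M,N}_\psi|(0,x,y)\le o(1)\,E[1+|X_{T-\varepsilon}|]\to0 .
\]
By Proposition 4.1, $u^{M,N}_\phi(0,x,y)\to G(\psi)$.

For general $\phi$, fix $e>0$. By (\ref{sand}), both values lie between the values for the Lipschitz payoffs $\phi_e$ and $\phi_e(\cdot+e)$. Since $G$ is nonexpansive, the limits of the latter are within $2e$ of $G(F_\kappa\phi)$. Let $e\to0$. The remaining claims follow from Proposition 3.4 (ii), (iii) and the compactness of $[0,\infty]$. \qed

\noi{\bf Remark 5.2.} By Corollary 4.2, the limit is independent of $\kappa$ for all markets and all $y$ if and only if $\cav\vex\phi=\vex\cav\phi$. By Proposition 3.4 (iv), this holds for every bounded concave nondecreasing utility of $V_T/L_T$, however risk averse. The limit is then $G(\vex\phi)$.

\noi\textit{Step 6}\\
Let $\iota=1_{(0,\infty)}$, so that the payoff is the probability that $Y_T>0$. Let $\ell$ be the Laplace distribution function,
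\[
\ell(y)=\tfrac12e^{y}\quad(y\le0),\qquad \ell(y)=1-\tfrac12e^{-y}\quad(y\ge0).
\]
Then $\ell\in\cK$, $\ \ell^*=\ell$ and $\ell'=\min(\ell,1-\ell)$.

\noi{\bf Theorem 5.3.} \textit{There is a continuous, strictly increasing bijection $c:[0,\infty]\to[-\log2,\log2]$, with $c(1/\kappa)=-c(\kappa)$, such that}
\[
F_\kappa\iota=\ell(\cdot+c(\kappa)).
\]
\textit{In every market of Section 2, the limiting probability of outperformance $P_\kappa(T)=G(F_\kappa\iota)$ is strictly increasing in $\kappa$. With identical markets it equals $\ell(y+c(\kappa))$.}

\noi{\bf Proof} \textit{The endpoints.} We have $\cav\iota=\min(1,e^y)$. The convex envelope of $l\mapsto\min(1,1/l)$ is $1-l/4$ for $l\le2$ and $1/l$ for $l\ge2$. So $F_\infty\iota=\ell(\cdot+\log2)$. The operators $F_\kappa$ do not distinguish payoffs that agree almost everywhere, and $\iota^*=\iota$ except at $0$. Symmetry therefore gives $F_0\iota=\ell(\cdot-\log2)$. In particular $0<F_\kappa\iota<1$ for all $\kappa$.

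\textit{The shape.} We use a single-crossing argument of Sturm type. Let $0<\kappa<\infty$. Say that a function $d$ \emph{crosses upwards} if there are no points $y<y'$ with $d(y)>0>d(y')$. This property is preserved by pointwise limits.

Fix $s\in\R$ and $\varepsilon\le1$. The function $\iota_\varepsilon-\ell(\cdot+s)$ is negative on $(-\infty,0]$, increasing on $[0,\varepsilon]$ and positive afterwards. So it crosses upwards. The Euler map $\Theta$ fixes $\ell(\cdot+s)$. We claim that on any lattice $y+\delta\mathbb Z$, if $d=u-\ell(\cdot+s)$ crosses upwards, then so does $\tilde d=\Theta u-\ell(\cdot+s)$.

If $d$ has one sign, this follows from (\ref{euler}). Otherwise there is $k$ with $d_j\le0$ for $j\le k$ and $d_j\ge0$ for $j>k$. By (\ref{euler}), $\tilde d_j\le0$ for $j<k$ and $\tilde d_j\ge0$ for $j>k+1$. Moreover
\[
\tilde d_k\le\tfrac12d_k+\tfrac14d_{k+1}\le\tfrac14d_k+\tfrac12d_{k+1}\le\tilde d_{k+1},
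\]
which proves the claim.

Given $y<y'$, use meshes $\delta$ for which $(y'-y)/\delta$ is an integer. Let $\tau\to0$, $\delta\to0$, $t\to\infty$ and $\varepsilon\to0$, in that order. With $\psi=F_\kappa\iota$, we find that $\psi-\ell(\cdot+s)$ crosses upwards for every $s$. Equivalently, $\ell^{-1}(\psi(y))-y$ is nondecreasing. But (\ref{slope}) gives $\psi'\le\min(\psi,1-\psi)$, so this locally Lipschitz function is also nonincreasing. It is therefore a constant $c(\kappa)$. By Proposition 3.4, $c$ is continuous and nondecreasing, and $c(1/\kappa)=-c(\kappa)$.

\textit{Strict monotonicity of $c$.} Let $0<\kappa_1<\kappa_2<\infty$, and put $M_i=\sqrt{\kappa_i}$ and $N_i=1/\sqrt{\kappa_i}$. With $\Phi$ the standard normal distribution function, define
\[
\Psi_i(z)=\frac{2M_i}{M_i+N_i}\Phi\Big(\frac z{M_i}\Big)\ \ (z\le0),\qquad
\Psi_i(z)=1-\frac{2N_i}{M_i+N_i}\Phi\Big(-\frac z{N_i}\Big)\ \ (z\ge0).
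\]
Profiles of this form solve McNamara's control problem \cite{Mc}. The function $\Psi_i$ is $C^2$, and $\Psi_i(y/\sqrt t)$ solves $v_t=\frac12M_i^2(v_{yy})^+-\frac12N_i^2(v_{yy})^-$. The right side differs from that of (\ref{E}) by at most $D|v_y|$, where $D=\max_i(M_i^2+N_i^2)/2$. Hence, for $t>0$,
\[
v_i^\pm(t,y)=\Psi_i\big((y\pm Dt)/\sqrt t\big)
\]
are a classical supersolution ($+$) and subsolution ($-$) of (\ref{E}) with caps $M_i,N_i$.

For $0<s<t$, comparison gives $S_{t-s}v_i^+(s)\le v_i^+(t)$, and so $F_{\kappa_i}v_i^+(s)\le F_{\kappa_i}v_i^+(t)$. For any $\varepsilon>0$ we have $\iota\le v_i^+(s,\cdot+\varepsilon)+\varepsilon$ once $s$ is small. By (O), $F_{\kappa_i}\iota\le F_{\kappa_i}v_i^+(t)+2\varepsilon$. Letting $\varepsilon\to0$, and arguing in the same way with $v_i^-$, we obtain
\begin{equation}\label{barrier}
F_{\kappa_i}v_i^-(t)\le F_{\kappa_i}\iota\le F_{\kappa_i}v_i^+(t)\qquad(t>0).
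\end{equation}

Since $M_2>M_1$ and $N_2<N_1$, the formulas give $\Psi_2>\Psi_1$ everywhere. So $\Psi_1^{-1}-\Psi_2^{-1}$ is positive and continuous on $(0,1)$. It tends to $+\infty$ at both ends, because the Gaussian tails have different variances. Hence there is $z_0>0$ with $\Psi_2\ge\Psi_1(\cdot+z_0)$. Choose $t$ so small that $e=z_0\sqrt t-2Dt>0$. Then $v_2^-(t)\ge v_1^+(t,\cdot+e)$, and (\ref{barrier}) yields
\[
F_{\kappa_2}\iota\ge F_{\kappa_2}v_2^-(t)\ge F_{\kappa_1}v_2^-(t)\ge(F_{\kappa_1}v_1^+(t))(\cdot+e)\ge(F_{\kappa_1}\iota)(\cdot+e).
\]
Thus $c(\kappa_2)\ge c(\kappa_1)+e$.

\textit{Strict monotonicity of $P_\kappa$.} Write $g(y)$ for $G(\ell)$ as a function of $y$, so that $P_\kappa(T)=g(y+c(\kappa))$. Since $\cV$ is convex, $v\mapsto\sup_{V}E[\ell(\log(vV/L))]$ is concave for each $L$. Hence $g$ is $V$-concave and nondecreasing. Since $\cV$ and $\cL$ are bounded in probability, $g<1$ everywhere and $g(y)\to1$ as $y\to\infty$. A nondecreasing concave function that does not attain its supremum is strictly increasing. The last assertion is Corollary 4.2. \qed

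It remains to connect this game with the risk-sensitive one. From now on the benchmark is fair. Let $0<\theta<2$ and put
\[
p=\theta/2,\quad B_p=B-p\Lambda\lambda_1,\quad b_p=b-p\Lambda\lambda_0,\quad K=\Lambda\Big(\Pi+\frac{\mathrm{Id}-\Pi}{1-p}\Big)\Lambda^\top .
\]
Let $Q,q,k$ start from zero and solve
\begin{align}
\dot Q&=B_p^\top Q+QB_p-QKQ+p(1-p)\lambda_1^\top\lambda_1,\label{Q}\\
\dot q&=(B_p-KQ)^\top q+Qb_p+p(1-p)\lambda_1^\top\lambda_0-p\beta^\top,\label{q}\\
\dot k&=\tfrac12\tr(\Lambda\Lambda^\top Q)+b_p^\top q-\tfrac12q^\top Kq+\tfrac12p(1-p)|\lambda_0|^2+p(r-\alpha).\label{k}
\end{align}
Equation (\ref{Q}) is the Riccati equation of a standard linear regulator, so the solution is global. Put $w_p(T,x)=\frac12x^\top Q_Tx+q_T^\top x+k_T$.

The next lemma is the finite horizon saddle point sought in \cite{DJ}, for our control classes. We verify it directly, because the first order condition satisfied by our $\hat\gamma$ differs in one sign from \cite[(5.5)]{DJ}.

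\noi{\bf Lemma 5.4.} \textit{With a fair benchmark and $0<\theta<2$, the criterion $y-\frac1p\log E[(L/V)^p]$ has a saddle point in $\cV\times\cL$, with value $J_T(\theta)=y+w_p(T,x)/p$. Moreover}
\begin{equation}\label{hell}
\max_{Z\in\cZ}E[(RZ)^p]=e^{-w_p(T,x)} .
\end{equation}
{\bf Proof} Put $z_t=\Lambda^\top(Q_{T-t}X_t+q_{T-t})$ and
\[
\hat\zeta=\frac{(\mathrm{Id}-\Pi)z}{1-p},\qquad \hat\eta=(1-p)\lambda(X)-\Pi z,\qquad \hat\gamma=-p(\lambda(X)+\hat\zeta)-z .
\]
Let $\hat Z,\hat V,\hat L$ be the corresponding terminal values, and let $\hat\xi=\cE(\int\hat\gamma^\top dW)_T$. By Bene\v s' criterion $E\hat\xi=1$. Since $\hat\gamma=\hat\eta-\lambda(X)-\hat\zeta$, (\ref{ZV}) gives $\hat Z\hat V=\hat\xi=\hat L/R$.

The system (\ref{Q})--(\ref{k}) says that $w=w_p$ satisfies
\begin{align*}
\partial_Tw={}&(b_p+B_px)^\top Dw+\tfrac12\tr(\Lambda\Lambda^\top D^2w)-\tfrac12Dw^\top K\,Dw\\
&+\tfrac12p(1-p)|\lambda(x)|^2+p(r-\alpha-\beta x).
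\end{align*}
Apply It\^o's formula to $w(T-t,X_t)$, and use $|\hat\gamma|^2=|p\lambda(X)+\Pi z|^2+|\hat\zeta|^2$. This gives
$p\log(R\hat Z)+w_p(T,x)=\int_0^T\hat\gamma^\top dW-\frac12\int_0^T|\hat\gamma|^2dt$, that is,
\begin{equation}\label{tilt}
(\hat L/\hat V)^p=(R\hat Z)^p=e^{-w_p(T,x)}\,\hat\xi .
\end{equation}
Any $L\in\cL$ equals $R\xi$ with $E\xi\le1$. Any $V\in\cV$ satisfies $E[\hat\xi V/\hat V]=E[\hat ZV]\le1$. By Jensen's inequality under the measure $\hat\xi\,dP$,
\begin{align*}
E[(L/\hat V)^p]&=e^{-w_p(T,x)}E[\hat\xi(\xi/\hat\xi)^p]\le e^{-w_p(T,x)},\\
E[(\hat L/V)^p]&=e^{-w_p(T,x)}E[\hat\xi(V/\hat V)^{-p}]\ge e^{-w_p(T,x)}.
\end{align*}
So $(\hat V,\hat L)$ is a saddle point. Taking $L=RZ\hat V$ in the first line and using (\ref{tilt}) gives (\ref{hell}). \qed

\noi{\bf Theorem 5.5.} \textit{Suppose that the benchmark is fair and that all eigenvalues of $B$ have negative real part. Then $\bar J(\theta)=\lim_{T\to\infty}J_T(\theta)/T$ exists for $0<\theta<2$. The number $\frac\theta2\bar J(\theta)$ is the right side of} (\ref{k}) \textit{at the stationary solution of} (\ref{Q})--(\ref{q}) \textit{for which $B_p-KQ$ is stable. For all $\kappa\in[0,\infty]$, $x$ and $y$,}
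\[
\lim_{T\to\infty}-\frac1T\log\big(1-P_\kappa(T)\big)=\sup_{0<\theta<2}\frac\theta2\,\bar J(\theta).
\]
{\bf Proof} The matrices $K$ and $\Lambda$ have the same range, and $B_p+p\Lambda\lambda_1=B$ is stable. So $(B_p,K^{1/2})$ is stabilizable and $(\lambda_1,B_p)$ is detectable. Under these two conditions, $Q_T$ converges to the unique symmetric stationary solution $Q_\infty$ for which $B_p-KQ_\infty$ is stable \cite[Section 3.4]{KwS}. Then $q_T$ converges as well. Hence $w_p(T,x)/T$ converges to the stated right side of (\ref{k}), which we call $I(p)$. Thus $I(p)=p\bar J(2p)$.

The linearization of the algebraic Riccati equation at $Q_\infty$ is an invertible Lyapunov operator. By the implicit function theorem, $I$ is smooth on $(0,1)$. By (\ref{hell}) and H\"older's inequality, $I$ is concave, and so it is bounded above.

We have $1-\ell(s)=\ell(-s)$ and $\frac12\min(1,e^s)\le\ell(s)\le\min(1,e^s)$. By Theorem 5.3 and (\ref{dual}), $1-P_\kappa(T)$ is therefore comparable to
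\[
\pi_T=\sup_{Z\in\cZ}E[\min(1,RZ)],
\]
with constants that depend only on $y$. The rest follows Chernoff's argument for testing errors \cite{Ch}. Since $\min(1,z)\le z^p$, (\ref{hell}) gives
\[
\liminf_{T\to\infty}-T^{-1}\log\pi_T\ge\sup I .
\]

For the converse fix $p$. Put $U=\log(R\hat Z)$ and $d\hat P=\hat\xi\,dP$. If $0<p+s<1$, then (\ref{hell}) and (\ref{tilt}) give
\[
\hat E[e^{sU}]\le\exp\big(w_p(T,x)-w_{p+s}(T,x)\big).
\]
Chebyshev's inequality, with small $s$ of either sign, shows that $\hat P(|U/T+I'(p)|>\varepsilon)\to0$ for every $\varepsilon>0$. By (\ref{tilt}),
\[
\pi_T\ge e^{-w_p(T,x)}\,\hat E\big[\exp(-pU^+-(1-p)U^-)\big].
\]
Hence
\[
\limsup_{T\to\infty}-T^{-1}\log\pi_T\le I(p)+p\,I'(p)^-+(1-p)\,I'(p)^+ .
\]
It remains to see that the sum of the last two terms has infimum $0$. This is clear if $I'$ vanishes somewhere. If $I'>0$ throughout, then $\liminf_{p\to1}(1-p)I'(p)=0$, since otherwise $I$ would be unbounded above. If $I'<0$ throughout, then $\liminf_{p\to0}p|I'(p)|=0$ for the same reason. \qed

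\section{Conclusion}

For the benchmark game with side lotteries, we have found all limits of the value as the leverage caps are removed, for every bounded nondecreasing payoff. The concave envelope of the one-player theory is replaced by a one-parameter family of envelopes, indexed by the ratio of the caps. For the probability of outperformance this ratio matters on every finite horizon. With a fair benchmark and stable factors, it does not affect the long-run decay rate.

We have no closed form for $c(\kappa)$ except at $\kappa=0,1,\infty$. We have also not treated pure strategies without side lotteries, for which the lower and upper HJBI equations can differ.

\end{document}
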